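# The h-Theory of Every Finite Algebra Has a Computable Finite Horn Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite class $\mathbf A$ of finite algebras of a finite signature, we compute a single Horn sentence that is valid in $\mathbf A$ and implies all identities, quasi-identities and quantified equations of $\mathbf A$, in any number of variables. The sentence uses no new symbols, but it has existential as well as universal quantifiers. It axiomatizes exactly the *h-theory* of $\mathbf A$, that is, the valid implications between Palyutin's h-formulas. As consequences, isomorphism of the countable atomless Boolean powers of two finite algebras is decidable, and a single proof obligation characterizes the finite prototype classes of a theory for all such implications.

## 1 Introduction

A finite algebra is given by a few tables, while its laws form an infinite set. One would like to compute from the tables finitely many laws that imply the others. Burghardt [Bur02] does this for the quantified equations in a fixed number $n$ of variables that hold in a finite class of finite algebras; the case of identities goes back to Birkhoff [Bir35]. He points out three limits of his method. It does not tell when increasing $n$ stops producing stronger axioms. It does not yield the valid Horn formulas. Finally, it justifies testing a conjecture in *prototype algebras* only for conjectures in $n$ variables.

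Within equational logic, the bound $n$ cannot be removed. Lyndon [Lyn54] found a finite algebra without a finite basis of identities, and McKenzie [McK96] proved that the existence of such a basis is undecidable. Quasi-identities need not have a finite basis either, even for finite lattices [Bel78]. First-order definability of the finite members of the generated variety is again undecidable [HJ22]. Positive results, such as those for groups [OP64] and for congruence distributive varieties [Bak77], depend on structural hypotheses.

There are two easy ways around this. One can add operation symbols, or one can describe an algebra $A$ up to isomorphism by a first-order sentence. The first changes the language. The second gives up closure under direct products, since the description of a nontrivial $A$ is false in $A^2$.

We show that neither is necessary. We consider implications between the *h-formulas* of Palyutin [Pal80]. They form a fragment of Horn logic that contains identities, quasi-identities and equations with arbitrary quantifier prefixes. For **every** finite class of finite algebras of a finite signature, the valid implications have a finite basis, and a basis can be computed (Thm. 11). Hence, once Horn sentences with arbitrary prefixes are admitted as axioms, there is a computable number of variables that suffices for all these laws. The choice of the fragment matters: the theorem fails both for its implication-free part and for full Horn logic (Exm. 15). We obtain no useful bound on the size of the basis.

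The closest earlier results known to us are the quasi-finite axiomatizability theorems of Ahlbrandt and Ziegler [AZ86], Hrushovski [Hru89], and Cherlin and Hrushovski [CH03]. They concern totally categorical and, more generally, smoothly approximable structures. From them we take the plan of extending a map along an enumeration in which each step depends on boundedly many earlier elements. Corollary 13 is an effective analogue of their results for the atomless Boolean power of an arbitrary finite algebra, with a covering scheme in place of axioms of infinity. Such powers need not be smoothly approximable; the atomless Boolean algebra is an example.

The combination of Higman's lemma with the lexicographic order comes from Aichinger, Mayr and McKenzie [AMM14], who apply it to algebras with few subpowers. Working with h-formulas lets us dispense with such a hypothesis, and finite automata make the construction effective.

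Section 2 fixes notation and collects known facts. Section 3 proves the basis theorem. Sections 4 and 5 apply it to equational theories and to theorem proving.

## 2 Definitions and Notations

**Definition 1 (Algebra, power).** Let $\Sigma$ be a finite one-sorted signature. We allow predicate symbols, and call every $\Sigma$-structure with nonempty domain an *algebra*. The empty product is the one-element algebra in which all predicates hold. We write $[n]=\{1,\dots,n\}$.

A *finite power* of $B$ is a direct power $B^J$ with $J$ finite and nonempty. A surjection $h:J'\to J$ induces an embedding $v\mapsto v\circ h$ of $B^J$ into $B^{J'}$, called a *refinement*. To *refine* $B^J$ means to pass to such a $B^{J'}$, identifying each element with its image.

The *atomless Boolean power* $B^*$ is the algebra of locally constant maps from the Cantor space to $B$. ∎

**Definition 2 (h-formula, h-theory, Horn formula).** *Atoms* have the form $x=y$, $f(x_1,\dots,x_r)=y$ or $P(x_1,\dots,x_r)$. The *h-formulas* are built from atoms by $\wedge$, $\exists x$ and the relativized quantifier
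$$(\forall x\mid\varphi)\,\psi\quad:=\quad\exists x\,\varphi\ \wedge\ \forall x\,(\varphi\to\psi).$$
An *h-clause* is a sentence $\forall\vec x\,(\varphi\to\psi)$ with h-formulas $\varphi,\psi$. The *h-theory* of a class $\mathbf A$ is the set of h-clauses valid in all its members. We write $A\equiv_h B$ if $A$ and $B$ satisfy the same h-sentences.

*Horn formulas* are built by $\wedge,\exists,\forall$ from implications $\alpha_1\wedge\dots\wedge\alpha_r\to\alpha$ between atoms, where $r\ge0$. ∎

Up to logical equivalence, equations between arbitrary terms are h-formulas. So is $\forall x\,\psi$, which is $(\forall x\mid x=x)\psi$. We read an empty conjunction as $\forall x\,(x=x)$. Tuples may be relativized as well, since $(\forall x,\vec y\mid\varphi)\psi$ is equivalent to $(\forall x\mid\exists\vec y\,\varphi)(\forall\vec y\mid\varphi)\psi$.

Thus identities, quasi-identities and quantified systems of equations are h-clauses. An h-clause $\forall\vec x(\varphi\to\psi)$ is equivalent to $\exists\vec x\varphi\to(\forall\vec x\mid\varphi)\psi$. Therefore $A\equiv_hB$ implies that $A$ and $B$ satisfy the same h-clauses.

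**Definition 3 (Instance, condition, faithful map).** Let $\Lambda$ be a set of h-formulas and $X$ a subset of an algebra $C$.

A *$\Lambda$-instance over $X$* is a formula of $\Lambda$ with an element of $X$ assigned to each free variable. A *$\Lambda$-condition over $X$* is a formula of $\Lambda$ in which each free variable is replaced either by the unknown $x$ or by an element of $X$, called a *parameter*. Repetitions are allowed in both cases.

For conditions $\theta,\rho$, we abbreviate $(\forall x\mid\theta)\rho$ by $\theta\sqsubseteq\rho$. This says that $\theta$ has a solution in $C$ and that each solution of $\theta$ solves $\rho$.

A map $g:X\to C'$ is *$\Lambda$-faithful* if every $\Lambda$-instance over $X$ has the same truth value in $C$ as its image has in $C'$. We write $g\theta$ for the image of a condition. If $\Lambda$ consists of all h-formulas, we speak of h-instances, h-conditions and h-faithful maps. ∎

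A surjection $h:[n]\to[n_0]$ is *ordered* if $\min h^{-1}(1)<\dots<\min h^{-1}(n_0)$. It turns a word $u$ of length $n_0$ into the word $u\circ h$ of length $n$.

**Theorem 4 (Known properties).**

1. *Products* [Pal80]. An h-formula holds at a tuple of a direct product, or of $B^*$, iff it holds at every coordinate. In particular, refinements are h-faithful.
2. *Horn form.* Every h-clause can be effectively transformed into an equivalent Horn sentence.
3. *Generic solutions.* Let $\varphi,\psi_1,\dots,\psi_r$ be h-formulas in the unknowns $\vec x$, with parameters in a finite power $B^J$, and let $\varphi$ be solvable. After refining $B^J$, some solution of $\varphi$ satisfies exactly those $\psi_i$ for which $(\forall\vec x\mid\varphi)\psi_i$ holds.
4. *Words* [Hig52; AMM14, Lemmas 3.2 and 3.4]. Every set $W$ of nonempty words over a finite alphabet has a finite subset $W_0$ such that each word of $W$ equals $u\circ h$ for some $u\in W_0$ and some ordered surjection $h$. Moreover, if $h$ is ordered, then $v<_{\rm lex}w$ iff $v\circ h<_{\rm lex}w\circ h$.
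5. *Automata* [Büc60]. The relations between words of equal length that are accepted by finite automata reading the words in parallel are effectively closed under Boolean operations and projection. Their emptiness is decidable.

*Proof.* We recall the arguments for 1–4.

(1) Use induction on the formula. The only point to note concerns $(\forall x\mid\varphi)\psi$. If it holds in the product, then $\varphi$ is solvable in every factor. A solution in one factor can therefore be completed to a solution in the product, and so it solves $\psi$. In $B^*$, choose witnesses that are constant on the pieces of a finite clopen partition on which the parameters are constant.

(2) By induction on $\varphi$, both $\varphi$ and $\varphi\to H$ have Horn forms, for every Horn formula $H$. An atomic premise can be moved inside $H$. Premises $\varphi\wedge\psi$ and $\exists x\varphi$ lead to $\varphi\to(\psi\to H)$ and $\forall x(\varphi\to H)$, where $x$ is not free in $H$. Finally, $((\forall x\mid\varphi)\psi)\to H$ is equivalent to $\exists x\varphi\to\exists x(\varphi\wedge(\psi\to H))$.

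(3) Choose solutions $\vec b_0,\dots,\vec b_r$ of $\varphi$ such that, for $i\ge1$, $\vec b_i$ violates $\psi_i$ if possible. Juxtapose them in $B^{J\times\{0,\dots,r\}}$.

(4) It suffices to find, in any infinite sequence of words, a word $u$ and a later word of the form $u\circ h$. Pass to a subsequence in which each word reads $a_1v_1\cdots a_sv_s$, where the fixed letters $a_1,\dots,a_s$ mark all first occurrences. By Higman's lemma, there are a word $u$ and a later word $w$ such that each block $v_i$ of $u$ is a scattered subword of the corresponding block of $w$. Let $h$ send the matched positions of $w$, including the first occurrences, to their partners. Let it send every other position to the first occurrence of its letter in $u$. Then $h$ is ordered and $w=u\circ h$.

For the last claim, if $v$ and $w$ first differ at $i$, then $v\circ h$ and $w\circ h$ first differ at $\min h^{-1}(i)$. ∎

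## 3 h-Theories of Finite Algebras

Fix a finite algebra $A$. We look for finitely many h-sentences whose truth values determine those of all others. If $B$ agrees with $A$ on these sentences, we will map powers of $A$ into powers of $B$, one element at a time. The difficulty is that a new element is related to unboundedly many earlier ones, whereas the sentences mention only boundedly many. We overcome it by choosing the order of the elements.

**Definition 5 (Segment, profile).** Let $d=|A|$ and $\Gamma=A^d$, and fix a linear order on $\Gamma$. We regard $\Gamma^n$, for $n\ge1$, both as a set of words and as the finite power $A^{[n]\times[d]}$. Let $D_n\subseteq\Gamma^n$ consist of the words all of whose letters have the form $(a,\dots,a)$. It is the image of $A^n$ under a refinement.

For $\xi\in\Gamma^n$, the linear order $\preceq_\xi$ on $\Gamma^n$ lists first $D_n$, then $\xi$ unless $\xi\in D_n$, and then all other words. Within each of these groups it is lexicographic. A *segment* is a set
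$$X(\xi,w)=\{v\in\Gamma^n\mid v\preceq_\xi w\}.$$

Let $\theta$ be an h-condition over $\Gamma^n$. Its *profile* $\pi$ assigns to $(i,j)\in[n]\times[d]$ the set of solutions in $A$ obtained when each parameter is replaced by its coordinate $(i,j)$. We regard $\pi$ as a word of length $n$ over $\mathcal P(A)^d$. ∎

By Thm. 4.1, the solution set of $\theta$ is $\prod_{i,j}\pi(i,j)$. The sets $D_n$, $D_n\cup\{\xi\}$ and $\Gamma^n$ are segments. Composition with a surjection respects the three groups of Def. 5. So Thm. 4.4 gives, for every ordered surjection $h$,
$$v\preceq_\xi w\iff v\circ h\ \preceq_{\xi\circ h}\ w\circ h.\tag{1}$$

**Theorem 6 (Bounding the parameters).** *There is a finite set $\mathcal R$ of h-formulas such that, for every segment $X$, each h-condition over $X$ has the same profile as some $\mathcal R$-condition over $X$.*

*Proof.* Let $W$ be the set of all words $(\xi,w,\pi)$ over the finite alphabet $\Gamma\times\Gamma\times\mathcal P(A)^d$ such that $\pi$ is the profile of an h-condition over $X(\xi,w)$. Take $W_0\subseteq W$ from Thm. 4.4. For each $u\in W_0$, choose a condition $\theta_u$ witnessing $u\in W$. Let $\mathcal R$ consist of the formulas underlying these conditions.

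Let $(\xi,w,\pi)\in W$. Write it as $u\circ h$ with $u=(\xi_0,w_0,\pi_0)\in W_0$ and $h$ ordered. Replace each parameter $p$ of $\theta_u$ by $p\circ h$. By (1), the new parameters lie in $X(\xi,w)$. The new condition has the profile $\pi_0\circ h=\pi$. ∎

**Example 7.** Let $A_2=(\{0,1\};0,+)$ be the two-element group. In $A_2^n$, consider a condition $x=p_1+\dots+p_r$. If the $p_i$ are the $n$ unit vectors and $n\ge2$, no proper subset of them defines their sum. So the analogue of Thm. 6 fails for arbitrary parameter sets.

Suppose instead that the $p_i$ lie in $X=\{v\mid v\le_{\rm lex}w\}$, where $0<1$ and $w\ne0$. Let $e$ be the unit vector at the first nonzero position of $w$. Then $X$ contains $e$ and every vector that vanishes up to and including that position. Hence the condition can be written as $x=q$ or $x=e+q$ with $q\in X$. ∎

The proof of Thm. 6 gives no way to find $\mathcal R$. We therefore isolate two consequences that can be checked mechanically.

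**Definition 8 (Certificate).** Let $\mathcal R$ be a finite set of h-formulas that contains an atom with distinct variables for $=$ and for each symbol of $\Sigma$. Let $m$ be the largest number of free variables of a formula in $\mathcal R$.

The finite set $\mathcal R^+$ consists of $\mathcal R$ and all formulas
$$(\forall x\mid\theta_1\wedge\theta_2)\,\theta_3,$$
where each $\theta_i$ arises from a formula of $\mathcal R$ by substituting variables among $x,y_1,\dots,y_{3m}$ for its free variables. Put $N=|\Gamma|^{3m+2}$. A segment is *short* if its words have length at most $N$.

We call $\mathcal R$ a *certificate* for $A$ if the following hold.

- **(C1)** For every segment $X$ and all $\mathcal R$-conditions $\theta_1,\theta_2$ over $X$, some $\mathcal R$-condition over $X$ has the same profile as $\theta_1\wedge\theta_2$.
- **(C2)** Every $\mathcal R$-faithful map from a short segment to a finite power of $A$ is $\mathcal R^+$-faithful. ∎

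For $\mathcal R$-conditions $\theta_1,\theta_2,\theta_3$, the statement $\theta_1\wedge\theta_2\sqsubseteq\theta_3$ is an $\mathcal R^+$-instance. Taking $\theta_2=\theta_1$ expresses $\theta_1\sqsubseteq\theta_3$. Taking $\theta_3=\theta_1$ expresses that $\theta_1\wedge\theta_2$ is solvable.

**Theorem 9 (Computing certificates).** *Every finite algebra $A$ has a certificate, and one can be computed from $A$.*

*Proof.* *Existence.* Take $\mathcal R$ from Thm. 6. Add the required atoms, and add one defining formula for each subset of $A$ that is definable by an h-formula without parameters. Then (C1) holds by Thm. 6.

For (C2), we show that every $\mathcal R$-faithful map $g$ from any segment to a finite power of $A$ is h-faithful. We use induction on the number of elements of the segment.

An h-instance over a single element is given by an h-formula in one variable. This formula is equivalent to a member of $\mathcal R$ in $A$, and hence in all powers of $A$. This settles the base case.

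Now let the segment be $X\cup\{w\}$, where $w$ is its last element and $g$ is h-faithful on the segment $X$. An h-instance over $X\cup\{w\}$ has the form $\varphi(w)$ for an h-condition $\varphi$ over $X$.

If $\varphi$ is unsolvable, so is $g\varphi$, because $\exists x\varphi$ is an h-instance over $X$. Then the instance and its image are both false.

Otherwise, Thm. 6 yields an $\mathcal R$-condition $\theta$ over $X$ with $\varphi\sqsubseteq\theta$ and $\theta\sqsubseteq\varphi$. These are h-instances over $X$, so $g\varphi$ and $g\theta$ also have the same solutions. Since $g$ is $\mathcal R$-faithful on $X\cup\{w\}$,
$$\varphi(w)\iff\theta(w)\iff(g\theta)(gw)\iff(g\varphi)(gw).$$

*Computation.* It suffices to decide (C1) and (C2) for a given $\mathcal R$, since we can then search through all finite sets of h-formulas.

There are finitely many short segments $X$. By Thm. 4.1, the faithfulness of a map $X\to A^J$ depends only on the set of its coordinate maps $X\to A$. So (C2) is a finite check.

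For (C1), note that an $\mathcal R$-condition is given by one of finitely many shapes and at most $m$ parameter words. The ternary relation $v\preceq_\xi w$ is accepted by a finite automaton. For fixed shapes, equality of profiles can be checked letter by letter on the parameters. Now (C1) says the following: for all words $\xi,w$, and any two shapes with parameters $\preceq_\xi w$, there is a third shape with parameters $\preceq_\xi w$ that has the required profile. All words in this statement have the same length, so it is decidable by Thm. 4.5. ∎

The next theorem transfers these properties from $A$ to an arbitrary, possibly infinite, algebra $B$.

**Theorem 10 (Computing finite test sets).** *From a finite algebra $A$ one can compute a finite set $\Delta(A)$ of h-sentences with the following property. If each sentence of $\Delta(A)$ has the same truth value in an algebra $B$ as in $A$, then $B\equiv_hA$.*

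*Proof.* Compute a certificate $\mathcal R$, with $m$ and $N$ as in Def. 8. Every short segment has at most $L=|\Gamma|^N$ elements. Let $\Lambda$ be the set of formulas obtained from $\mathcal R^+$ by substituting variables among $\vec z=(z_1,\dots,z_L)$ for the free variables. It contains all equations $z_i=z_j$. Put
$$\Delta(A)=\Big\{\big(\forall\vec z\ \big|\ \textstyle\bigwedge\Lambda'\big)\,\lambda\ :\ \Lambda'\subseteq\Lambda,\ \lambda\in\Lambda\Big\}.$$
Let $B$ agree with $A$ on $\Delta(A)$. By Thm. 4.1, so do all finite powers of $A$ and of $B$.

**Step 1.** *Every nonempty set $Y$ of at most $L$ elements in a finite power of one of $A,B$ has an $\mathcal R^+$-faithful map to a finite power of the other.*

List $Y$ as an $L$-tuple $\vec c$, with repetitions if necessary. Let $\Lambda'$ be the set of formulas of $\Lambda$ true at $\vec c$, and let $\varphi=\bigwedge\Lambda'$. For $\lambda\in\Lambda$, the sentence $(\forall\vec z\mid\varphi)\lambda$ is true in the given power iff $\lambda\in\Lambda'$. The same therefore holds in the other algebra. In particular, $\varphi$ is solvable there, as $\Lambda'$ contains $z_1=z_1$.

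By Thm. 4.3, a tuple $\vec c\,'$ in a finite power of the other algebra satisfies exactly the formulas $\Lambda'$ of $\Lambda$. The assignment $\vec c\mapsto\vec c\,'$ is the required map.

**Step 2.** *Every $\mathcal R$-faithful map $g$ from a segment $X=X(\xi,w)\subseteq\Gamma^n$ to a finite power of $B$ is $\mathcal R^+$-faithful.*

Consider an $\mathcal R^+$-instance whose elements are among $p_1,\dots,p_{3m}\in X$. Call two positions in $[n]$ equivalent if each of the words $\xi,w,p_1,\dots,p_{3m}$ has the same letter at both. There are $n_0\le N$ classes. Numbering them by first occurrence gives an ordered surjection $h:[n]\to[n_0]$. We can write
$$\xi=\xi_0\circ h,\qquad w=w_0\circ h,\qquad p_i=q_i\circ h.$$
By (1), the short segment $X_0=X(\xi_0,w_0)$ contains all $q_i$, and the refinement $v\mapsto v\circ h$ maps $X_0$ into $X$. Hence $g_0(v)=g(v\circ h)$ defines an $\mathcal R$-faithful map on $X_0$.

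Step 1 gives an $\mathcal R^+$-faithful map $e$ from $g_0(X_0)$ to a finite power of $A$. The composite $e\circ g_0$ is $\mathcal R$-faithful, so by (C2) it is $\mathcal R^+$-faithful. Then $g_0$ is $\mathcal R^+$-faithful too. Since refinements are h-faithful and $g_0(q_i)=g(p_i)$, the given instance has the same truth value as its image under $g$.

**Step 3.** Let $g:X\to B^J$ be $\mathcal R$-faithful, where $X\subseteq\Gamma^n$ is a segment. Let $\theta,\rho$ range over the finitely many $\mathcal R$-conditions over $X$. For $a\in\Gamma^n$, $b\in B^J$ and solvable $\theta$, put
$$F(a)=\{\rho\mid a\text{ solves }\rho\},\qquad F(b)=\{\rho\mid b\text{ solves }g\rho\},\qquad{\uparrow}\theta=\{\rho\mid\theta\sqsubseteq\rho\}.$$
We claim:

- (i) *Each $F(a)$ and each $F(b)$ equals ${\uparrow}\theta$ for some solvable $\theta$.*
- (ii) *For each solvable $\theta$ there is, after refining $B^J$, an element $b$ with $F(b)={\uparrow}\theta$.*
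- (iii) *If $F(a)=F(b)$, then $g\cup\{a\mapsto b\}$ is an $\mathcal R$-faithful map.*

By Step 2, each statement $\theta_1\wedge\theta_2\sqsubseteq\theta_3$ has the same truth value as its image under $g$.

For (i), consider $F(b)$. It is nonempty, as it contains $x=x$. Let $\theta_1,\theta_2\in F(b)$. Then $g\theta_1\wedge g\theta_2$ is solvable, and hence so is $\theta_1\wedge\theta_2$. By (C1), there is $\theta_3$ with
$$\theta_1\wedge\theta_2\sqsubseteq\theta_3,\qquad\theta_3\sqsubseteq\theta_1,\qquad\theta_3\sqsubseteq\theta_2.$$
The image of the first statement shows that $\theta_3\in F(b)$. Since $F(b)$ is finite and $\sqsubseteq$ is transitive, some $\theta\in F(b)$ satisfies $\theta\sqsubseteq\rho$ for all $\rho\in F(b)$. Conversely, $\theta\sqsubseteq\rho$ implies $g\theta\sqsubseteq g\rho$, and so $\rho\in F(b)$. The same argument, with the identity in place of $g$, applies to $F(a)$.

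For (ii), apply Thm. 4.3 to the solvable condition $g\theta$ and all the $g\rho$.

For (iii), note that each $\mathcal R$-instance over $X\cup\{a\}$ has the form $\rho(a)$. If $a\in X$, the condition $x=a$ shows that $b=g(a)$, so the map is well defined.

**Step 4.** *Let $g:A^n\to B^J$ be $\mathcal R$-faithful and $b\in B^J$. Identify $A^n$ with $D_n$. After refining $B^J$, the map $g$ extends to an $\mathcal R$-faithful map on $\Gamma^n$ whose image contains $b$.*

By (i), applied to the segment $D_n$, we have $F(b)={\uparrow}\theta$ for a solvable $\theta$. The profile of a condition over $D_n$ depends only on the position $i$, and not on $j$. Let $S_1,\dots,S_n$ be the nonempty sets in the profile of $\theta$. Choose $\xi\in\Gamma^n$ such that the set of entries of its $i$-th letter is exactly $S_i$. This is possible since $d=|A|$.

Let $\rho$ be a condition over $D_n$ with profile sets $S_i'$. Then $\xi$ solves $\rho$ iff $S_i\subseteq S_i'$ for all $i$, that is, iff $\theta\sqsubseteq\rho$. Hence $F(\xi)=F(b)$. By (iii), we can extend $g$ by $\xi\mapsto b$ to the segment $D_n\cup\{\xi\}$.

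Now take the remaining words $a\in\Gamma^n$ in the order $\preceq_\xi$. At each stage the domain of $g$ is a segment, so Step 3 applies. By (i) and (ii), after a refinement there is $b'$ with $F(b')=F(a)$. By (iii), we can extend $g$ by $a\mapsto b'$. After finitely many stages, the domain is $\Gamma^n$.

**Step 5.** *Every $\mathcal R$-faithful map $g:A^n\to B^J$ is h-faithful.*

We use induction on h-formulas, simultaneously for all $n$, $J$ and $g$. Atoms are covered by $\mathcal R$, and conjunctions are immediate. For the quantifiers, let $\varphi,\psi$ be conditions over $A^n$ whose formulas satisfy the induction hypothesis.

If $a\in A^n$ solves $\varphi$, then $g(a)$ solves $g\varphi$. If in addition $a$ violates $\psi$, then $g(a)$ violates $g\psi$.

Conversely, let $b\in B^J$ solve $g\varphi$. Extend $g$ by Step 4, so that $b=g(\xi)$. The new domain $\Gamma^n$ is again a full finite power of $A$, so the induction hypothesis applies. It shows that $\xi$ solves $\varphi$, and that $\xi$ violates $\psi$ if $b$ violates $g\psi$. Thus $\exists x\varphi$ holds in $\Gamma^n$, and in the latter case $(\forall x\mid\varphi)\psi$ fails there. Since the refinement $A^n\to\Gamma^n$ is h-faithful, the same is true in $A^n$.

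Hence $\exists x\varphi$ and $(\forall x\mid\varphi)\psi$ have the same truth values as their images. This completes the induction.

Finally, $|A|\le L$, so Step 1 gives an $\mathcal R$-faithful map $A\to B^J$. By Step 5, $A$ and $B^J$ satisfy the same h-sentences. By Thm. 4.1, $A\equiv_hB$. ∎

For a finite class $\mathbf A$ and $T\subseteq\mathbf A$, let $A_T$ be the direct product of the members of $T$.

**Theorem 11 (Computing complete axiom sets).** *Let $\mathbf A$ be a finite class of finite algebras of a finite signature $\Sigma$. One can compute a Horn sentence $\mathrm{AX}(\mathbf A)$ over $\Sigma$, equivalent to finitely many h-clauses valid in $\mathbf A$, such that for every h-clause $\gamma$,*
$$\mathbf A\models\gamma\iff\mathrm{AX}(\mathbf A)\models\gamma.$$
*An algebra $B$ satisfies $\mathrm{AX}(\mathbf A)$ iff $B\equiv_hA_T$ for some $T\subseteq\mathbf A$.*

*Proof.* Let $\Delta$ be the union of the sets $\Delta(A_T)$ for all $T\subseteq\mathbf A$, including $T=\emptyset$. Among the finitely many h-clauses
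$$\textstyle\bigwedge\Delta'\to\sigma\qquad(\Delta'\subseteq\Delta,\ \sigma\in\Delta),$$
select those valid in $\mathbf A$. Let $\mathrm{AX}(\mathbf A)$ be the conjunction of their Horn forms (Thm. 4.2).

Suppose that $B\models\mathrm{AX}(\mathbf A)$. Let $\Delta_B$ be the set of sentences of $\Delta$ true in $B$, and let $T$ be the set of members of $\mathbf A$ that satisfy $\Delta_B$. By Thm. 4.1, $A_T\models\Delta_B$.

Conversely, let $\sigma\in\Delta$ hold in $A_T$. Then it holds in every member of $T$, so $\bigwedge\Delta_B\to\sigma$ is valid in $\mathbf A$ and has been selected. Thus $\sigma\in\Delta_B$. So $B$ and $A_T$ agree on $\Delta$, and $B\equiv_hA_T$ by Thm. 10.

By Thm. 4.1, every h-clause valid in $\mathbf A$ holds in each $A_T$, and hence in every $B\equiv_hA_T$. This applies in particular to the selected clauses. Both claims follow. ∎

## 4 Application to Equational Theories

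The variety generated by $\mathbf A$ need not be finitely axiomatizable. By Thm. 11, it always contains a finitely axiomatizable class that includes $\mathbf A$ and is closed under products.

**Corollary 12 (Variety and quasivariety characterization).** *Let $\Sigma$ have no predicate symbols, and let $\mathbf A$ be a finite class of finite algebras. The subalgebras of models of $\mathrm{AX}(\mathbf A)$ form the quasivariety generated by $\mathbf A$. Their homomorphic images form the variety generated by $\mathbf A$.*

*Proof.* The quasivariety is defined by the quasi-identities of $\mathbf A$. Since $\mathbf A$ is a finite class of finite algebras, it consists of the algebras embeddable in products of members of $\mathbf A$ [BS81, §V.2]. These products satisfy $\mathrm{AX}(\mathbf A)$ by Thm. 4.1. Conversely, every model of $\mathrm{AX}(\mathbf A)$ satisfies the quasi-identities by Thm. 11. The second claim follows from Birkhoff's theorem. ∎

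The models of $\mathrm{AX}(\mathbf A)$ can also be described algebraically. Following Palyutin [Pal80] (see also [DFV24, §2]), let $\mathrm{COV}$ be the scheme
$$\forall\vec y\ \Big(\forall x\,(\varphi\to\psi_1\vee\dots\vee\psi_r)\ \to\ \bigvee_{i=1}^r\forall x\,(\varphi\to\psi_i)\Big),$$
where $\varphi,\psi_i$ are h-formulas and $r\ge1$. It depends only on $\Sigma$.

**Corollary 13 (Boolean powers).** *Let $A$ be a finite algebra and $\mathbf A$ a finite class of finite algebras.*

1. *The complete first-order theory of $A^*$ is axiomatized by $\mathrm{COV}$ and one sentence $\delta_A$ computable from $A$.*
2. *A countable algebra $B$ satisfies $\delta_A$ iff $B^*\cong A^*$. It satisfies $\mathrm{AX}(\mathbf A)$ iff $B^*\cong(A_T)^*$ for some $T\subseteq\mathbf A$.*
3. *It is decidable, given finite algebras $A$ and $B$, whether $A^*\cong B^*$.*

*Proof.* Let $\delta_A$ state the truth values in $A$ of the sentences of $\Delta(A)$. By Thm. 10, it defines the class of all $B\equiv_hA$. The rest is Palyutin's quantifier elimination, which we recall.

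Every $B^*$ satisfies $\mathrm{COV}$ by Thm. 4.1 and 4.3. Indeed, finitely many of its elements lie in a finite power given by a clopen partition, and each refinement can be realized by splitting the pieces.

Modulo $\mathrm{COV}$, the formula $\exists x\,(\varphi\wedge\bigwedge_i\neg\psi_i)$ is equivalent to
$$\exists x\,\varphi\ \wedge\ \bigwedge_i\neg(\forall x\mid\varphi)\psi_i.$$
So every first-order formula is effectively equivalent, modulo $\mathrm{COV}$, to a Boolean combination of h-formulas. As $A^*\equiv_hA$, this proves 1.

For each arity, there are only finitely many h-formulas up to equivalence in $A$, and hence in $A^*$. By the Ryll-Nardzewski theorem, $A^*$ is the only countable model of its theory up to isomorphism. If $B$ is countable, then $B^*$ is countable, satisfies $\mathrm{COV}$, and has the same h-sentences as $B$. Together with Thm. 11, this proves 2.

For 3, evaluate $\delta_A$ in $B$. ∎

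**Corollary 14 (Definability).** *Let $\mathcal R$ be a certificate for a finite algebra $A$. Every nonempty relation on $A$ that is definable by an h-formula is definable from $\mathcal R$ using only $\wedge$ and $\exists$. Given $A$ and a nonempty relation on it, one can decide whether the relation is definable by an h-formula.*

*Proof.* Let $S\subseteq A^r$ have $n\ge1$ elements. Choose $\vec p\in(A^n)^r$ whose $n$ coordinate tuples list $S$. Let $S'$ be the set of all $f(\vec p)$, where $f:A^n\to A$ maps true $\mathcal R$-instances to true ones. Then $S'$ is computable and contains $S$. It is definable from $\mathcal R$ by $\wedge$ and $\exists$, using one variable for each element of $A^n$.

For each such $f$, the map $v\mapsto(v,f(v))$ from $A^n$ to $A^{n+1}$ is $\mathcal R$-faithful. By Step 5 of Thm. 10, with $B=A$, it is h-faithful. So if an h-formula defines $S$, then $f(\vec p)\in S$. Thus $S$ is definable by an h-formula iff $S=S'$. ∎

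**Example 15.** Theorem 11 fails for the two logics that most naturally bracket the h-clauses.

*(a) All Horn sentences.* Let $A=\{0,1\}$ with empty signature. For $k\ge1$, consider the Horn sentence
$$\forall x_1\dots x_k\ \exists(y_S)_{S\subseteq[k]}:\ \bigwedge_i y_{\{i\}}=x_i\ \wedge\bigwedge_{S,T,U}\big(y_S=y_T\to y_{S\triangle U}=y_{T\triangle U}\big).$$
It holds in $A$, with $y_S=\sum_{i\in S}x_i$ modulo 2. Suppose it holds in a $k$-element set, and let the $x_i$ list that set. The kernel of $S\mapsto y_S$ is then a congruence of the group $(\mathcal P([k]),\triangle)$ with $k$ classes. So $k$ is a power of 2.

On the other hand, finitely many Horn sentences true in $A$ hold in an infinite power of $A$, and hence in all sufficiently large sets. They cannot imply all the sentences above.

*(b) Quantified conjunctions of atoms.* Let $A=\{0,1\}$, with a predicate $P(x,y,z)$ meaning $x+y+z=0$ modulo 2. With $S,T$ ranging over the nonempty subsets of $[k]$, the sentence
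$$\tau_k:\quad\forall x_1\dots x_k\ \exists(y_S):\ \bigwedge_i y_{\{i\}}=x_i\ \wedge\bigwedge_{S\ne T}P(y_S,y_T,y_{S\triangle T})$$
holds in $A$. Finitely many quantified conjunctions of atoms can be merged into one. So let $\sigma$ be such a sentence, true in $A$, with $c$ atoms. We show that $\sigma$ does not imply $\tau_k$ for large $k$.

In an equation between distinct variables of $\sigma$, the variable quantified later must be existential, and it can be substituted away. We may thus assume that $\sigma$ contains no equations. Skolemize $\sigma$. Let $B$ be the set of Skolem terms over $x_1,\dots,x_k$, and let $P$ hold exactly at the instances of the Skolemized atoms. Then $B\models\sigma$.

Suppose that $B\models\tau_k$, and choose witnesses $y_S$ for the generators $x_i$. Interpret the Skolem symbols in $A$ by functions witnessing $\sigma$. The term $y_S$ then evaluates to the function $\sum_{i\in S}x_i$. So we have $M=2^k-1$ distinct terms, and among them $M(M-1)$ triples in $P$ with pairwise distinct entries.

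Each such triple is an instance of an atom with three distinct variables. The last of these variables to be quantified is existential, since $\sigma$ holds in $A$. Its Skolem term lists all earlier universal values, and so determines the other two entries. Hence there are at most $cM$ such triples. This is a contradiction for $M>c+1$. ∎

Part (b) leaves open whether the *identities* of each finite algebra follow from finitely many quantified systems of equations true in it.

## 5 Application to Theorem Proving

Burghardt [Bur02] calls a class $\mathbf A$ of models of a theory $\Theta$ a class of prototype algebras if a conjecture that passes the test in $\mathbf A$ is thereby known to follow from $\Theta$. His criterion has to be established separately for each number of variables. For h-clauses, a single obligation is both necessary and sufficient.

**Corollary 16 (Prototype algebras).** *Let $\Theta$ be a first-order theory over $\Sigma$, and let $\mathbf A$ be a finite class of finite models of $\Theta$. The following are equivalent.*

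1. *For every h-clause $\gamma$, in any number of variables, $\Theta\models\gamma$ iff $\mathbf A\models\gamma$.*
2. *$\Theta\models\mathrm{AX}(\mathbf A)$.*

*There is a procedure that, given a finite $\Theta$, finds such a class $\mathbf A$ whenever one exists.*

*Proof.* The sentence $\mathrm{AX}(\mathbf A)$ is equivalent to h-clauses valid in $\mathbf A$, so 1 implies 2.

Assume 2. If $\mathbf A\models\gamma$, then $\Theta\models\gamma$ by Thm. 11. The converse holds because $\mathbf A\models\Theta$.

For the last claim, enumerate the finite classes $\mathbf A$ of finite models of $\Theta$, and search in parallel for proofs of $\mathrm{AX}(\mathbf A)$ from $\Theta$. ∎

**Example 17.** Let $\Theta$ axiomatize the Abelian groups satisfying $x+x=0$, and let $A_2$ be as in Exm. 7. If $B$ is a nontrivial countable model, then $B^*$ and $A_2^*$ are countably infinite vector spaces over the two-element field, and so they are isomorphic. By Cor. 13 and the Löwenheim–Skolem theorem, $\Theta\models\mathrm{AX}(\{A_2\})$. Thus $A_2$, which serves in [Bur02] as a prototype for two variables, is a prototype for all h-clauses. ∎

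Burghardt also asks about infinite prototypes in which conjectures can be tested. Corollary 13 supplies one for every nontrivial finite algebra $A$. The algebra $A^*$ is a prototype of $\mathrm{COV}\cup\{\delta_A\}$ for all first-order sentences. A sentence is tested by converting it into a Boolean combination of h-sentences and evaluating these in $A$.

## References

- [AMM14] E. Aichinger, P. Mayr, R. McKenzie. On the number of finite algebraic structures. *J. Eur. Math. Soc.* 16, 2014. arXiv:1103.2265.
- [AZ86] G. Ahlbrandt, M. Ziegler. Quasi finitely axiomatizable totally categorical theories. *Ann. Pure Appl. Logic* 30, 1986.
- [Bak77] K. A. Baker. Finite equational bases for finite algebras in a congruence-distributive equational class. *Adv. Math.* 24, 1977.
- [Bel78] V. P. Belkin. Quasi-identities of finite rings and lattices. *Algebra i Logika* 17, 1978.
- [Bir35] G. Birkhoff. On the structure of abstract algebras. *Proc. Cambridge Philos. Soc.* 31, 1935.
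- [BS81] S. Burris, H. P. Sankappanavar. *A Course in Universal Algebra.* Springer, 1981.
- [Büc60] J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.
- [Bur02] J. Burghardt. Axiomatization of finite algebras. In *KI 2002*, LNAI 2479. Springer, 2002. arXiv:1403.7347.
- [CH03] G. Cherlin, E. Hrushovski. *Finite Structures with Few Types.* Princeton University Press, 2003.
- [DFV24] B. De Bondt, I. Farah, A. Vignati. Saturation of reduced products. arXiv:2401.12539, 2024.
- [Hig52] G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
- [HJ22] L. Ham, M. Jackson. Finite model theory for pseudovarieties and universal algebra: preservation, definability and complexity. arXiv:2212.02653, 2022.
- [Hru89] E. Hrushovski. Totally categorical structures. *Trans. Amer. Math. Soc.* 313, 1989.
- [Lyn54] R. C. Lyndon. Identities in finite algebras. *Proc. Amer. Math. Soc.* 5, 1954.
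- [McK96] R. McKenzie. Tarski's finite basis problem is undecidable. *Internat. J. Algebra Comput.* 6, 1996.
- [OP64] S. Oates, M. B. Powell. Identical relations in finite groups. *J. Algebra* 1, 1964.
- [Pal80] E. A. Palyutin. Categorical Horn classes, I. *Algebra and Logic* 19, 1980.
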